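# SECOND-ORDER NECESSARY CONDITIONS AT ABNORMAL ARCS OF ANALYTIC CONTROL PROBLEMS WITHOUT THE FULL RANK PROPERTY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study an analytic control system $x'=K(t,x,u)$, $H(t,x,u)=0$ near an analytic arc. The rank of $H_u$ may drop along the whole arc, no index is assumed to exist in a neighbourhood, and the linearized system may be uncontrollable. The standing assumption concerns only the adjoint equations along the arc: together with their derivatives, they must determine the multiplier of $H$ in terms of the costate. Under an accessibility condition of arbitrary finite order, every formal deformation with analytic coefficients that meets the endpoint constraints nondegenerately is approximated, to any order, by exact arcs. Under the same assumptions we obtain second-order conditions, with the envelope term $\sigma$, for analytic critical directions of problems with infinitely many inequality constraints. For the Lagrange problem with fixed endpoints, accessibility need not be assumed: an analytic local solution has a nonzero multiplier whose second variation has Morse index smaller than the dimension of the multiplier space.

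## 1. INTRODUCTION

Necessary conditions for problems with a constraint $H(t,x,u)=0$ rest on an existence theorem: one must produce enough arcs that satisfy the constraint exactly. Páles and Zeidan [18] obtained second-order conditions with no rank assumption on the state inequalities, using the envelope term of Kawasaki [12]. For equalities they require $H_u$ to have full rank, which gives the closed range needed in Lyusternik's theorem.

This requirement also remains in the Dubovitskii–Milyutin theory of nonregular constraints (see [8]). In first-order results it has been replaced by closedness of a range (see the account in [6]), by calmness with a constraint qualification [15], and by constant rank conditions on the differentiated constraints [13]. The Nash–Gromov theorem [11, §2.3] tolerates a loss of derivatives, but it needs an inverse of the linearization on an open set of jets. These approaches exclude a constraint such as
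$$z+i\zeta\sin t\cdot z'=\zeta\cos t\qquad(z\in\mathbf C,\ \zeta\in\mathbf R)$$
near $z=\zeta=0$, where a differential equation degenerates into an algebraic one.

A second difficulty is abnormality. If the homogeneous adjoint system has a nonzero solution, the multiplier rule for fixed endpoints holds whether or not the arc is optimal. The conditions that remain informative are the Morse index bounds of Agrachev and Sarychev [2] and Arutyunov [5]. Their proofs use a smooth parametrization of the nearby arcs, which is unavailable when the rank drops.

The goal of this paper is to treat both difficulties together, for analytic systems and analytic reference arcs. Section 2 states the existence theorem (Theorem 1). It assumes a regularity condition (R) on the adjoint equations and an accessibility condition (A). Section 3 shows that the hidden constraints of the system define a generically controllable system. Section 4 uses this fact to turn formal, possibly divergent, series into exact arcs.

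In Section 5 we derive, under (R) and (A), second-order conditions of the type given in [18]. In Section 6 we prove the Morse index bound for fixed endpoints under (R) alone. There we also show that (R) is automatic outside a finite set of times whenever the multiplier space is finite dimensional. Examples show that analyticity of the system is essential, and that (A) cannot be omitted where it is assumed.

## 2. FORMAL ARCS

Let $I=[a,b]$ and $w=(x,u)\in\mathbf R^n\times\mathbf R^m$. Denote by $\mathscr O$ the ring of real functions analytic near $I$. Let $\hat w$ be an analytic solution of
$$x'=K(t,w),\qquad H(t,w)=0,\tag{1}$$
where $K,H$ are analytic near its graph. An *arc* is an a.e. solution of (1) with $x$ absolutely continuous and $u$ bounded and measurable. Local optimality refers to the uniform norm of $w$. A hat indicates evaluation along $\hat w$.

The linearized operator and its formal adjoint are
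$$Le=(\hat K_we-e_x',\ \hat H_we),\qquad L^*(p,\psi)=\hat K_w^Tp+\hat H_w^T\psi+(p',0).$$
Our regularity assumption is the following.

**(R)** There exist a matrix $E$ and a linear differential operator $S$, both with coefficients in $\mathscr O$, such that $\psi=Ep+S^*L^*(p,\psi)$ for all smooth $p,\psi$.

A *formal arc* is a series $\omega=\hat w+\sum_{j\ge1}\varepsilon^j\omega_j$ that satisfies (1) identically in $\varepsilon$. Its coefficients are analytic, unless we call it *smooth*. Let $L_\omega$ be the linearization of (1) along $\omega$. We call $\omega$ *normal* if $L_\omega^*q=0$ has no nonzero solution with entries in $C^\infty(I)[[\varepsilon]]$. The accessibility assumption is the following.

**(A)** There is a normal smooth formal arc whose coefficients $\omega_j$ all vanish near $a$.

Let $k(w(a),w(b))\in\mathbf R^\kappa$ be analytic. It is *nondegenerate along* $\omega$ if its derivative at $\omega$, restricted to the solutions of $L_\omega e=0$ with entries in $\mathscr O[[\varepsilon]]$, has rank $\kappa$ over $\mathbf R((\varepsilon))$.

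**Theorem 1.** *Assume* (R) *and* (A). *Let $\omega$ be a formal arc along which $k$ vanishes and is nondegenerate. Then, for every $M$ and all small $\varepsilon>0$, there is a continuous arc $w_\varepsilon$ such that*
$$k(w_\varepsilon(a),w_\varepsilon(b))=0,\qquad \Big\|w_\varepsilon-\hat w-\sum_{j=1}^M\varepsilon^j\omega_j\Big\|_\infty=O(\varepsilon^{M+1}).$$

*Remarks.* 1. If $\hat H_u$ has full rank, then (R) holds with $S$ of order zero. Condition (R) retains one consequence of full rank noted in [18], namely that $p$ determines $\psi$. It places no restriction on the nonlinear terms.

2. Condition (A) does not require $\hat w$ to be normal. Normality may first appear at any order in $\varepsilon$. This is a formal counterpart of the nonsingular trajectories of Sontag [20] and of Coron's return method [7].

We prepare the proof by a reduction. Translate $\hat w$ to $0$. Replacing $K$ by $K+E^TH$, we may suppose that $E=0$. Then (R) says that $LSh=(0,h)$. Write $K=\hat K_ww+K_2$ and $H=\hat H_ww+H_2$. With a new unknown $v=(\xi,y)\in\mathbf R^n\times\mathbf R^m$, consider
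$$\xi'=\hat K_wv+K_2(t,w),\qquad w=v-S\big(\hat H_wv+H_2(t,w)\big).\tag{2}$$
Applying $L$ to the second equation shows that (2) implies (1). Conversely, a formal arc solves (2) with $v=w$.

Let $\mathscr S$ be the completion of $\mathscr O[\xi,y,y',\dots]$ with respect to total degree, and let $\mathfrak m$ be the ideal of series without constant term. Solving (2) degree by degree gives a column $W$ over $\mathfrak m$ and a continuous total derivative $D$ on $\mathscr S$ such that $(v,W)$ solves (2).

The *parameters* $y\in\varepsilon\mathscr O[[\varepsilon]]^m$ and $\xi(a)\in\varepsilon\mathbf R[[\varepsilon]]^n$ determine a unique formal solution of (2). Evaluation on it is a differential homomorphism $\mathscr S\to\mathscr O[[\varepsilon]]$. The same holds with smooth coefficients, and with another time in place of $a$.

The linearization of (2) at $(v,W)$ is $L_1=L_2=0$, where
$$L_1=D\dot\xi-\hat K_w\dot v-K_{2w}\dot w,\qquad L_2=\dot w-\dot v+S(\hat H_w\dot v+H_{2w}\dot w).$$

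**Lemma 1.** *There are matrices $A,B,g$ over $\mathscr S$ and a differential operator $\beta(\dot v,\dot w)\equiv\dot\xi\pmod{\mathfrak m}$ such that*
$$L_1+gL_2=(D-A)\beta-B\dot y.\tag{3}$$

*Proof.* Divide $L_1+gL_2$ on the left by $D-A$. The remainder has order zero. Its coefficient of $\dot w$ is $g-K_{2w}$ plus terms linear in $g$ and its derivatives, with coefficients in $\mathfrak m$. Its coefficient of $\dot\xi$ is $A-\hat K_x$ plus terms linear in $g$ and its derivatives. Both can be made zero degree by degree, solving first for $g$ and then for $A$. The entries of $g$ lie in $\mathfrak m$, so the quotient $\beta$ has the stated form. □

Next we use iterated integrals to obtain a grading adapted to accessibility. Start with $\mathscr O[y,y',\dots]$, all variables having degree one. Solve (2) recursively with $\varepsilon y$ in place of $y$. By variation of constants, each step requires primitives of finitely many homogeneous elements $f$. Whenever $f$ has no primitive in the ring constructed so far, adjoin a variable $\zeta$ of the same degree, with $D\zeta=f$.

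We obtain a graded polynomial ring $P$ and a differential homomorphism
$$\chi:\mathscr S\to P[[\varepsilon]].$$
The coefficient of $\varepsilon^d$ in $\chi(F)$ is homogeneous of degree $d$. Put $\mathbb F_0=\operatorname{Frac}\mathscr O$ and $P_0=P\otimes_{\mathscr O}\mathbb F_0$.

On each finite stage of the construction, put $Y_{i,j}=\partial/\partial y_i^{(j)}$ for large $j$, and continue downwards by
$$Y_{i,j-1}=Y_{i,j}D-DY_{i,j}\qquad(j\in\mathbf Z).\tag{4}$$
These definitions are compatible. They give $\mathscr O$-linear derivations of degree $-1$ with $Y_{i,j}y_h^{(l)}=\delta_{ih}\delta_{jl}$.

**Lemma 2.** (i) *No homogeneous component of $P_0$ of positive degree contains a nonzero finite dimensional $D$-stable $\mathbb F_0$-subspace.*

(ii) *The common kernel of the $Y_{i,j}$ in $P_0$ is $\mathbb F_0$.*

*Proof.* Statement (i) holds at the initial stage, since $D$ raises the differential order. Suppose that it first fails after adjoining $\zeta$, and let $U$ be a minimal offending subspace. Let $l\ge1$ be the largest power of $\zeta$ occurring in $U$.

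Taking the coefficient of $\zeta^l$ commutes with $D$. By minimality and induction, it maps $U$ isomorphically onto $\mathbb F_0$. Hence $U$ contains an element $\zeta^l+f_1\zeta^{l-1}+\cdots$ killed by $D$, and $Df_1=-lf$. Since $D$ raises the order of a pole in $t$, the element $f_1$ has no poles. So $f$ already had a primitive, a contradiction.

In a finite stage, the common kernel in (ii) is graded, is $D$-stable by (4), and involves only finitely many variables. Thus (i) implies (ii). □

**Lemma 3.** *Under* (A), *the columns of the matrices $B_j=(A-D)^jB$, $j\ge0$, span $(\operatorname{Frac}\mathscr S)^n$, and $\chi$ is injective. The derivations $Z_{i,j}=\varepsilon^{-1}Y_{i,j}$ restrict to formal vector fields on $\mathscr S$, and $Z_{i,j}F\to0$ in $\mathscr S$ as $j\to+\infty$.*

*Proof.* Substitute a series with smooth coefficients for $y$, and $\int_a^tf$ for each $\zeta$. Composing with $\chi$ gives a formal solution of (2). The arc in (A) is obtained in this way. Along it, let $U'=AU$, $U(a)=\mathrm{Id}$. We claim that
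$$\det\int_a^b(U^{-1}B)(U^{-1}B)^T\,dt\ne0.\tag{5}$$
Otherwise there is a nonzero formal row $p$ with $p'=-pA$ and $pB=0$. Multiply (3) by $p$, put $\dot v=\dot w=e$ with $e$ compactly supported, and integrate. This shows that $(p^T,-S^*(g^Tp^T))$ solves the adjoint system, contrary to (A).

Each coefficient in (5) depends continuously on finitely many coefficients of $y$. Therefore (5) also holds for some polynomial $y$. For this $y$ all coefficients are analytic, and $(U^{-1}B)^{(j)}=(-1)^jU^{-1}B_j$. Hence the $B_j$ have joint rank $n$ at $t=a$. Consequently the $\chi(B_j)$ have joint rank $n$.

Let $\hat d$ be the formal differential on $\mathscr S$, with $t$ frozen, and put $\eta=\beta(\hat dv,\hat dW)$. Then $D\eta=A\eta+B\,\hat dy$, and every differential has an expansion
$$\hat dF=F_*\eta+\sum_{l\ge0}F_l\,\hat dy^{(l)},\qquad F_l\to0.$$
Let $\eta_j$ be the matrix obtained by pulling $\eta$ back by $\chi$ and evaluating on $Z_j=(Z_{1,j},\dots,Z_{m,j})$. By (4),
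$$\eta_{j-1}=(\chi(A)-D)\eta_j+\delta_{j0}\chi(B).$$
Moreover, $\eta_j\to0$ in the $\varepsilon$-adic topology as $j\to+\infty$. It follows that $\eta_j=0$ and $\eta_{-1-j}=\chi(B_j)$ for $j\ge0$. Thus
$$Z_j\chi(F)=\chi(F_j),\qquad Z_{-1-j}\chi(F)=\chi(F_*B_j)\qquad(j\ge0).\tag{6}$$
If $\chi(F)=0$, then (6) and the rank condition show that $\chi$ kills every partial derivative of $F$. A nonzero element of least order in $\ker\chi$ therefore cannot exist. The remaining assertions follow from (6). □

From now on we identify $\mathscr S$ with $\chi(\mathscr S)$.

**Lemma 4.** *Assume* (A). *Let $\tilde k$ be an analytic vector function of finitely many derivatives of $v,w$ at $a$ and $b$. Suppose that it vanishes at a formal solution of* (2), *and that its derivative in the parameters there is onto over $\mathbf R((\varepsilon))$. Given $M$ and $0\ne F\in\mathscr S$, there is a formal solution with the same two properties, congruent to the given one modulo $\varepsilon^M$, on which $F\neq0$.*

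*Proof.* By Lemma 2(ii), some product of the $Z_{i,j}$ sends $F$ to a series with nonzero constant term. Such a series is nonzero on every formal solution. By induction on the length of the product, it suffices to treat the case where $F$ vanishes on the given solution but some $Z_{i,j}F$ does not.

Among the evaluated series $Z_{i,j}F$ of least $\varepsilon$-order, choose one with $j$ largest. By (4), for every $N$ the matrix $(Z_{i,j+h}D^lF)_{0\le h,l\le N}$ has a triangular leading coefficient with nonzero diagonal. Thus the differentials of $F,DF,\dots,D^NF$ are independent at a suitable time $t_0$.

The value $\xi(t_0)$ and any finite jet of $y$ at $t_0$ can be varied freely, keeping the higher derivatives fixed. So the derivative $F'$ of the evaluated series with respect to the parameters has infinite rank. Choose a parameter direction $\delta$ with $\tilde k'\delta=0$ and $F'\delta\ne0$.

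Add $\varepsilon^l\delta$ to the parameters, with $l$ large. Hensel's lemma restores $\tilde k=0$ by a correction $O(\varepsilon^{2l-C})$, where $C$ is independent of $l$. The rank is preserved, and $F=\varepsilon^lF'\delta+O(\varepsilon^{2l-C})\ne0$. □

## 3. DIFFERENTIAL MODULES AND HIDDEN CONSTRAINTS

In this section and the next we assume (R) and (A). We use two standard facts about a differential field $\mathscr F$ of characteristic zero with $D\neq0$. A finitely generated $\mathscr F[D]$-module is the direct sum of a free module and its torsion submodule, which is finite dimensional over $\mathscr F$. A finite dimensional module has a cyclic vector. We also need the Hukuhara–Turrittin–Levelt theorem [14].

**(L)** Let $\mathbb E$ be algebraically closed of characteristic zero. For some $\ell$, a change of basis over $\mathbb E((s^{1/\ell}))$ transforms a given linear system over $\mathbb E((s))$, with derivation $s\,d/ds$, into one whose matrix is block diagonal with blocks $\varphi_i\mathrm{Id}+J_i$. Here $\varphi_i\in\mathbb E[s^{-1/\ell}]$, the $J_i$ are nilpotent Jordan matrices, and $\varphi_i-\varphi_j\notin\ell^{-1}\mathbf Z$ for $i\ne j$.

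**Lemma 5.** *Suppose that $D\mathscr F\ne\mathscr F$ and that $D$ is surjective on a finitely generated $\mathscr F[D]$-module $\mathscr M$. Then $\mathscr M$ is finite dimensional, and $D$ is bijective on all its submodules and quotients.*

*Proof.* The module has no nonzero free quotient, so it is finite dimensional. Suppose that $De=0$ with $e\ne0$. By induction on the dimension, $D$ is injective on $\mathscr M/\mathscr Fe$. Hence each solution of $De_1=fe$ lies in $\mathscr Fe$, and every $f\in\mathscr F$ has a primitive. This contradiction proves injectivity. Quotients inherit the hypothesis, and injectivity on a quotient gives surjectivity on the corresponding submodule. □

The next lemma is an elementary relative of the index formulas of Malgrange [16] and Robba [19]. Let $\mathbb E$ be a field of characteristic zero, $\mathscr B=\mathbb E[[\tau,\varepsilon]][1/\varepsilon]$, and $D=\partial_\tau$. For $f\ne0$, let $\operatorname{ord}f$ be its order in $\varepsilon$, and let $\deg f$ be the order in $\tau$ of its leading coefficient. By Weierstrass division, $\mathscr B/f\mathscr B$ has dimension $\deg f$ over $\mathbb E((\varepsilon))$.

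**Lemma 6.** (i) *$D$ is injective on every $\mathscr B[D]$-module that is torsion over $\mathscr B$.*

(ii) *Let $\mathbf A=\sum_{j=0}^\rho f_jD^j$, where $f_\rho\ne0$ and $\operatorname{ord}f_j>\operatorname{ord}f_0$ for $j\ge1$. Let $U=\mathscr B[D]/\mathscr B[D]\mathbf A$, with $\mathscr B$-torsion $U_0$. If $D$ is surjective on $U/U_0$, then $\deg f_0\le\deg f_\rho$.*

*Proof.* If $De=0$ and $fe=0$ with $f\ne0$, then the unit $D^{\deg f}f$ kills $e$. This proves (i).

We have $U/DU=\mathscr B/\mathbf A^*\mathscr B$. The leading coefficient of $\mathbf A^*f$ is that of $f_0f$. Hence the powers $\tau^i$, $i<\deg f_0$, are independent in this quotient. Since $U=U_0+DU$, there are $\deg f_0$ elements $e_i\in U_0$ independent modulo $DU_0$. By (i), all the elements $D^je_i$ are independent over $\mathbb E((\varepsilon))$.

Filter $U$ by the order of operators. The part of order less than $\rho$ meets $U_0$ trivially, and each later graded piece is a quotient of $\mathscr B/f_\rho\mathscr B$. So the elements of $U_0$ of order at most $j$ form a space of dimension at most $(j+1)\deg f_\rho$. Letting $j\to\infty$ proves (ii). □

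Let $\mathscr A$ be the ring of germs of analytic functions of $(t,w)$ along $I\times\{0\}$, and put
$$\mathscr R=\mathscr A[w',w'',\dots,v,v',\dots].$$
Substitution of $W$ gives a differential homomorphism $\mathscr R\to\mathscr S$. Let $\mathscr K$ be the fraction field of its image. Let $\Omega$ be the $\mathscr K$-space generated by the symbols $dw^{(j)},dv^{(j)}$, modulo the differentials of all elements of the kernel. Here $t$ is frozen.

The space $\Omega$ is a finitely generated $\mathscr K[D]$-module. Its exterior algebra carries $d$, which commutes with $D$. As in Fliess [9], absence of torsion expresses controllability.

**Theorem 2.** *Under* (R) *and* (A), *the $\mathscr K[D]$-module $\Omega$ is torsion free.*

*Proof.* Suppose that its torsion submodule $\mathscr T$ has dimension $\rho>0$.

*Step 1: a module on which $D$ is bijective.* Extend scalars to $\operatorname{Frac}\mathscr S$. Let $\Omega_0$ be generated by $dy$ and $\beta(dv,dw)$. By (3), it is an image of the module with generators $\eta,\dot y$ and relation $D\eta=A\eta+B\dot y$.

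The latter module is torsion free. Indeed, neither a torsion element nor its derivatives can contain any $\dot y^{(l)}$. So it has the form $p\eta$ with $pB_j=0$ for all $j$, and Lemma 3 gives $p=0$. The $dy^{(l)}$ are independent, as their images under $\hat d$ show. Hence the kernel of the map onto $\Omega_0$ is torsion, and therefore zero.

It follows that $\mathscr T$ embeds in $\mathscr M=\Omega/\Omega_0$. This module is generated by $\mathbf z=(d\xi,dw)$. The equations $\beta=L_2=0$ form a square system $\mathbf M\mathbf z=0$ which, modulo $\mathfrak m$, is triangular with identity diagonal. By the Neumann series, $\mathbf M^*$ is bijective on Laurent series in $\varepsilon^{1/\ell}$ with coefficients in any differential ring containing $P$.

Over such a ring of series, $D$ is surjective on every module generated by a solution $\mathbf z$ of $\mathbf M\mathbf z=0$. In fact, modulo the image of $D$, each element equals some $f\cdot\mathbf z$, and $(\mathbf M^*f_1)\cdot\mathbf z\equiv f_1\cdot\mathbf M\mathbf z=0$.

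Put $\mathbb F=\operatorname{Frac}P$. The element $1/y_1$ has no primitive in $\mathbb F$, because $D$ raises pole orders along $y_1=0$. (If $m=0$, Lemma 3 gives $n=0$ and there is nothing to prove.) Thus Lemma 5 applies over $\mathbb F((\varepsilon))$.

*Step 2: a second derivation on $\mathscr T$.* We use the integrability of torsion, known for explicit systems from [3]. Let $\theta$ be a column basis of $\mathscr T$, with $D\theta=\Gamma\theta$.

The classes of the entries of $d\theta$ span a finite dimensional $D$-stable subspace of $\bigwedge^2(\Omega/\mathscr T)$. This subspace is zero, since $\Omega/\mathscr T$ is free and $D$ raises total differential order in its exterior square. Hence $d\theta=\alpha\wedge\theta$ for a matrix $\alpha$ of one-forms. Comparing $dD\theta$ with $Dd\theta$ gives
$$(d\Gamma+\Gamma\alpha-D\alpha-\alpha\Gamma)\wedge\theta=0.$$
By Cartan's lemma, the entries of the matrix in parentheses lie in $\mathscr T$.

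Let $\mathscr E=\varepsilon\partial_\varepsilon$, and define $\iota:\Omega\to\mathbb F((\varepsilon))$ by $\iota(df)=\mathscr Ef$. This map commutes with $D$. It vanishes on $\mathscr T$, since otherwise Step 1 would make $D$ surjective on $\mathbb F((\varepsilon))$. With $\Gamma_1=\iota(\alpha)$ we obtain
$$\mathscr E\Gamma-D\Gamma_1+\Gamma\Gamma_1-\Gamma_1\Gamma=0.\tag{7}$$
Thus $\mathscr E\theta=\Gamma_1\theta$ defines an action that commutes with $D$.

Apply (L) to this action over the algebraic closure $\overline{\mathbb F}$, and compare coefficients in (7). The off-diagonal blocks of $\Gamma$ vanish, because $\varphi_i-\varphi_j\notin\ell^{-1}\mathbf Z$. In the $i$th diagonal block, the coefficient of $\varepsilon^d$, $d\ne0$, is the scalar $D\varphi_{i,d}/d$.

Remove the coefficients of $\varepsilon^0$ by adjoining fundamental matrices to $\overline{\mathbb F}$. Adjoin also a differential indeterminate, so that Lemma 5 still applies. Now $\mathscr T$ has a basis with $De_i=\gamma_ie_i$, where $\gamma_i$ contains only negative powers of $\varepsilon$. By Lemma 5, $\gamma_i\ne0$. Its leading coefficient has the form $D\vartheta_i$ with $\vartheta_i\in\overline{\mathbb F}$.

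Choose a cyclic vector $e$ of $\mathscr T$ over $\mathscr K$. Clearing denominators, we may suppose that it is an $\mathscr R$-combination of the generators of $\Omega$. Let $D^\rho+\sum_{j<\rho}a_jD^j$ be its minimal operator.

Eliminate the components of $e$ along the $e_i$ one at a time. This factors the operator into factors $D-\gamma_i-Df_i/f_i$. Logarithmic derivatives have nonnegative $\varepsilon$-order. Therefore, with $a_\rho=1$,
$$\operatorname{ord}a_j>\operatorname{ord}a_0\qquad(1\le j\le\rho),\tag{8}$$
and the leading coefficient of $a_0$ is $s_0=\pm\prod_iD\vartheta_i$. Since $a_0\in\mathscr K$, the element $s_0\in\mathbb F$ is homogeneous of degree $\operatorname{ord}a_0<0$.

*Step 3: $s_0$ has a zero.* If some $Y_{i,j}$ kills a reduced fraction in $\mathbb F$, then it kills the numerator and the denominator, because it lowers degrees. By Lemma 2(ii) and (4), the $Y_{i,j}$ cannot all kill all the $\vartheta_h$.

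Take the largest $j$ for which some $Y_{i,j}\vartheta_h\ne0$, and put $Y=Y_{i,j+1}$. Then $Y$ kills every $\vartheta_h$, but not every $D\vartheta_h$.

The minimal equation of $\vartheta=\vartheta_h$ can be written as $\sum c_l\vartheta^l=0$, with $c_l\in P_0$ and $Yc_l=0$. The formula
$$D\vartheta=-\sum(Dc_l)\vartheta^l\Big/\sum lc_l\vartheta^{l-1}$$
shows that a power of $Y$ kills $D\vartheta$. For nonzero elements killed by a power of $Y$, the number $\max\{l:Y^lf\ne0\}$ is additive under multiplication. It is positive for $s_0$. Hence $1/s_0\notin P_0$.

The numerator of $s_0$ therefore has a homogeneous prime factor $\pi$ of positive degree. By Lemma 2(i), $\pi$ does not divide $D\pi$. Put $\mathbb E=\operatorname{Frac}(P_0/\pi)$. The Taylor map
$$f\mapsto\sum_{j\ge0}(D^jf\bmod\pi)\,\tau^j/j!$$
is a differential embedding $P_0\to\mathbb E[[\tau]]$, under which $\pi$ has order one. Thus $s_0$ vanishes at $\tau=0$.

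*Step 4: the contradiction.* We now have $\mathscr S\subset\mathscr B$. Extend scalars to $\operatorname{Frac}\mathscr B$. By Step 1, $D$ is surjective on $\mathscr B[D]\mathbf z$. By Lemma 5, applied over $\mathbb E((\tau))((\varepsilon))$, it is injective on $\mathscr M/\mathscr T$. Hence it is surjective on $\mathscr T\cap\mathscr B[D]\mathbf z$.

This intersection contains $\mathscr B[D]e$, with a quotient that is torsion over $\mathscr B$. By Lemma 6(i), $D$ is surjective on $\mathscr B[D]e$. Clear the denominators in the minimal operator of $e$. In view of (8), Lemma 6(ii) says that $s_0$ has nonpositive order in $\tau$. This contradicts Step 3. □

We next translate Theorem 2 into a statement about an explicit control system.

**Lemma 7.** *There are $\Delta\in\mathscr A$, a column $G$ over $\mathscr A$, a splitting of coordinates $w=(w_1,w_2)$, and a system*
$$w'=V(t,w,\upsilon)=V_0(t,w)+V_1(t,w)\upsilon\tag{9}$$
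*over $\mathscr A[1/\Delta]$ with the following properties.*

(i) *$G_{w_1}$ is invertible over $\mathscr A[1/\Delta]$, and $G$ is a first integral of* (9). *Solutions of* (9) *in $\{G=0,\ \Delta\ne0\}$ satisfy* (1).

(ii) *Every formal arc satisfies $G=0$ and* (9), *with denominators cleared and with $\upsilon$ a fixed set of components of $w'$.*

(iii) *For some $J$, the $w_2$-rows of $\big((V_w-D)^jV_1\big)_{0\le j\le J}$ have a minor of size $\dim w_2$ whose numerator $\Theta$ is such that $\Xi=\Delta\Theta$ has nonzero image in $\mathscr S$.*

*Proof.* Let $\mathfrak p$ be the prime ideal of all $F\in\mathscr A$ with $F(t,W)=0$. The ring $\mathscr A$ is Noetherian [10] and regular. The Jacobian criterion [17, §30] provides generators $G$ of $\mathfrak p\mathscr A_{\mathfrak p}$, lying in $\mathfrak p$, whose differentials are independent modulo $\mathfrak p$. Since $G_t=-G_wDW$ in $\mathscr K$, a square block $G_{w_1}$ is invertible modulo $\mathfrak p$.

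The linear equations $x'=K$ and $G_t+G_ww'=0$ for $w'$ are consistent over $\operatorname{Frac}(\mathscr A/\mathfrak p)$, because $DW$ solves them in $\mathscr K$. Write their general solution as (9), with the free coordinates as $\upsilon$. Lift its $w_2$-components to $\mathscr A_{\mathfrak p}$, and define the $w_1$-components by $G_t+G_wV=0$. Choose a common denominator $\Delta\notin\mathfrak p$, divisible by $\det G_{w_1}$, such that $G$ generates $\mathfrak p\mathscr A[1/\Delta]$. This gives (i) and (ii).

Consider the rows $p$ over $\mathscr K$ that annihilate all $(V_w-D)^jV_1$. They form a space stable under $p\mapsto Dp+pV_w$, and for them $D(p\,dw)=(Dp+pV_w)\,dw$. By Theorem 2, $p\,dw=0$.

A vector $e\in\ker G_w$ defines a derivation from $\operatorname{Frac}(\mathscr A/\mathfrak p)$ to $\mathscr K$. It extends to $\mathscr K$, since the characteristic is zero. The resulting linear form on $\Omega$ sends $dw$ to $e$, so $pe=0$. Thus the columns of the $(V_w-D)^jV_1$ span a space containing $\ker G_w$, which proves (iii). □

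## 4. EXACT ARCS

**Theorem 3.** *Assume* (R) *and* (A). *If a formal arc $\omega$ satisfies $k=0$ and $\Xi(\omega)\ne0$, then the conclusion of Theorem 1 holds for it.*

*Proof.* Let $\bar w$ be the truncation of $\omega$ after $\varepsilon^M$, with $M$ large. The letter $C$ denotes exponents independent of $M$. Estimates are asserted for $\varepsilon$ below a threshold that may depend on $M$. It suffices to construct an arc within $O(\varepsilon^{M-C})$ of $\bar w$. We may replace $\varepsilon$ by a fixed root of itself.

*Step 1: the singular times.* The leading coefficient of $\Xi(\omega)$ is a monic polynomial times a unit of $\mathscr O$. Successive division by this polynomial, followed by Puiseux's theorem, gives
$$\Xi(\omega)=\varepsilon^dU(t,\varepsilon)\prod_j(t-\tau^j(\varepsilon)),$$
where $U$ is a unit of $\mathscr O[[\varepsilon]]$ and $\tau^j\in\mathbf C[[\varepsilon]]$. Order real series by their first nonzero coefficient. Call $a$, $b$, and the real roots between them the *singular times*. Each other root has formal distance at least $\varepsilon^C$ from $I$.

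*Step 2: passage through a singular time $\tau$.* Expand $\omega(\tau+s)=\sum c_j(\varepsilon)s^j$, and put $\mathbf w=\sum_{j\le M}c_js^j$. Let $\upsilon$ consist of the appropriate components of $\mathbf w'$. We treat $s>0$; the other side is treated in the same way.

Apply (L) to $sV_w$ along $\omega$, over the algebraic closure of $\mathbf C((\varepsilon))$. Truncating the change of basis gives an invertible Laurent polynomial matrix $\Pi$ in $s^{1/\ell}$ such that
$$\Pi^{-1}(sV_w\Pi-s\Pi')=\Gamma+O(s),\tag{10}$$
with $\Gamma$ in the normal form of (L). Neither matrix depends on $M$. For large $M$, (10) holds along $\mathbf w$ as well.

Collect into one finite tuple all singular times, their coefficients $c_0,\dots,c_M$, and the real and imaginary parts of the coefficients of the matrices $\Pi,\Gamma$. Multiply the latter by powers of $\varepsilon$ to remove poles. The analytic relations between $\varepsilon$ and this tuple form a finitely generated ideal.

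Artin's theorem [4] states that a formal solution of finitely many real analytic equations can be approximated, to any order, by a convergent solution. We may therefore replace the tuple by a convergent one, agreeing with it beyond order $M$ and satisfying all these relations. In particular, the following are preserved:

- the equations $k=0$ and $G(\tau,c_0)=0$;
- equation (9) modulo $s^M$, with denominators cleared;
- the finitely many coefficient identities expressed by (10).

The $s$-order of each denominator is also preserved, as is the $\varepsilon$-order of its first coefficient. That first term dominates for $0<s\le\varepsilon^\gamma$, where $\gamma\ge1$ is large and independent of $M$. In this region, along $\mathbf w$,
$$|\Delta|\ge s^C,\qquad \|\Pi\|+\|\Pi^{-1}\|\le s^{-C},\qquad|\mathbf w'-V|\le s^{M-C},$$
and the error in (10) is at most $s^{1/2}$. For the same reason, the real part of each diagonal entry $\varphi$ of $\Gamma$ tends uniformly, as $\varepsilon\to0$, to a limit in $[-\infty,\infty]$ independent of $M$.

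For large $\rho$, the function $\operatorname{Re}\varphi-\rho$ thus has constant sign and modulus at least one. If $|f|\le s^\rho$, the equation $s\zeta'=\varphi\zeta+f$ has a solution with $|\zeta|\le s^\rho$, linear in $f$. One integrates from $0$ when the sign is negative, and from $\varepsilon^\gamma$ when it is positive.

Solve the triangular system in this way, absorb the error in (10) by a Neumann series, transform back, and take real parts. We obtain a real right inverse $\mathscr G$ of $d/ds-V_w$ with $|\mathscr Gf|\le s^{\rho-C}$ whenever $|f|\le s^\rho$.

Seek a solution of (9) in the form $\mathbf w+\mathscr Gf$. Choose $\rho=M-C$ so that the residual of $\mathbf w$ is at most $s^\rho/2$. On the ball $|f|\le s^\rho$ of continuous functions, the nonlinear remainder is at most $s^{2\rho-C}$, and its Lipschitz constant tends to zero. The contraction principle gives a solution
$$w=\mathbf w+O(s^{M-C}),$$
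along which $\Delta\neq0$.

The first integral $G$ tends to zero as $s\to0$, so it vanishes identically. Both one-sided solutions tend to $c_0$. Hence they form a continuous arc on $I\cap[\tau-\varepsilon^\gamma,\tau+\varepsilon^\gamma]$, within $O(\varepsilon^{M-C})$ of $\bar w$. We take $\gamma$ large enough that these intervals are disjoint. The values at $a$ and $b$ satisfy $k=0$.

*Step 3: connecting the pieces.* On the remaining intervals, Step 1 gives $|\Xi(\bar w)|\ge\varepsilon^C$. In a tube of radius $\varepsilon^C$ about $\bar w$, the derivatives of $V$ up to a fixed order are bounded by negative powers of $\varepsilon$ independent of $M$. The map $w\mapsto(G,w_2)$ is a coordinate system there, with the same kind of bounds. Moreover, $\bar w$ satisfies $G=0$ and (9), with its own control $\bar\upsilon$, up to $O(\varepsilon^{M-C})$.

Divide these intervals into steps $[t_0,t_1]$ of length $h\in[\varepsilon^{\gamma'},2\varepsilon^{\gamma'}]$, with $\gamma'$ large and independent of $M$. At each node choose a point of $G=0$ within $O(\varepsilon^{M-C})$ of $\bar w$. At the extreme nodes use the values from Step 2.

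By Gronwall's inequality, the endpoint map of (9) on one step is defined for initial points and controls within $\varepsilon^C$ of $(\bar w(t_0),\bar\upsilon)$. Its first two derivatives are bounded by $\varepsilon^{-C}$. Up to $O(\varepsilon^{M-C})$, its derivative in the control at this point is
$$\dot\upsilon\mapsto\int_{t_0}^{t_1}U(t_1,t)V_1\dot\upsilon\,dt,$$
where $U$ is the transition matrix of $V_w$ along $\bar w$.

For a unit row $p$ in the $w_2$-coordinates, put $f(t)=pU(t_1,t)V_1$. Lemma 7(iii) gives $\max_{j\le J}|f^{(j)}(t_1)|\ge\varepsilon^C$, while $|f^{(J+1)}|\le\varepsilon^{-C}$. Taylor's formula and equivalence of norms on polynomials yield
$$\int_{t_0}^{t_1}|f|\,dt\ge h^{J+2}$$
when $\gamma'$ is large. Thus the $w_2$-component of the endpoint map has a derivative that is onto from $L^\infty$, with modulus at least $\varepsilon^C$.

Newton's iteration now steers the first node to the $w_2$-component of the second, changing $\bar\upsilon$ by $O(\varepsilon^{M-C})$. Since $G$ is conserved, the second node itself is reached. Every node is hit exactly, so errors do not accumulate. Concatenation gives the required arc. □

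*Proof of Theorem 1.* A solution $e$ of $L_\omega e=0$ gives the solution $\dot v=\dot w=e$ of the linearization of (2). Hence nondegeneracy gives the rank assumption of Lemma 4. Apply that lemma with $F=\Xi$, and then apply Theorem 3. □

## 5. CONTROL PROBLEMS WITH VARIOUS CONSTRAINTS

Let $T_0,T_1$ be disjoint compact metric spaces, and put $T=T_0\cup T_1$. Consider the problem $(\mathscr P)$:

Minimize $\max_{s\in T_0}g(s,w)$ over continuous arcs of (1), subject to
$$g(s,w)\le0\quad(s\in T_1),\qquad k(w(a),w(b))=0.$$

The map $k$ is analytic. The function $g$ is upper semicontinuous in $s$ and twice Fréchet differentiable in $w\in C(I,\mathbf R^{n+m})$, with both derivatives jointly continuous. This covers integral and minimax costs, as well as pure state, mixed, and multipoint inequalities.

Normalize the cost of $\hat w$ to zero, and put $\alpha(s)=\hat g(s)$. For an analytic direction $d$, put $\beta(s)=\hat g'(s)d$. We call $d$ *critical* if $Ld=0$, $\hat k'd=0$, and $\beta\le0$ wherever $\alpha=0$.

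Let $\sigma$ be the lower semicontinuous envelope of the function equal to $\beta^2/4\alpha$ on $\{\alpha<0<\beta\}$ and to zero elsewhere. On the compact set $\Sigma=\{\alpha=\beta=0\}$, this is the function used in [18]. We call $d$ *regular* if $\sigma$ is finite on $\Sigma$.

**Theorem 4.** *Let the analytic arc $\hat w$ be a local solution of $(\mathscr P)$ satisfying* (R) *and* (A). *For every regular critical analytic direction $d$, there exist a measure $\nu\ge0$ on $\Sigma$, a vector $\mu\in\mathbf R^\kappa$, and a vector distribution $q$ supported in $I$, with $(\nu,\mu)\ne0$, such that*
$$\int\hat g'(s)e\,d\nu+\mu\cdot\hat k'e+\langle q,Le\rangle=0\quad\text{for all smooth }e,\tag{11}$$
$$\int\big(\hat g''(s)(d,d)-2\sigma(s)\big)\,d\nu+\mu\cdot\hat k''(d,d)+\big\langle q,(\hat K'',\hat H'')(d,d)\big\rangle\ge0.\tag{12}$$

*Remark.* Theorem 5 of [18] allows nonsmooth data and measurable controls, and it yields an integrable multiplier for $H$. It is therefore not contained in Theorem 4. The examples in Section 6 show why stronger smoothness is needed once full rank is abandoned.

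*Proof of Theorem 4.* The operator $L$ has the right inverse
$$R(f,h)=(\xi,0)+S(h-\hat H_x\xi),\qquad \xi'=\hat K_x\xi-f,\quad\xi(a)=0.$$
It is continuous on smooth functions and preserves analyticity. Suppose that a continuous functional $\phi$ vanishes on the analytic kernel of $L$. Then $q=-\phi\circ R$ satisfies $\phi+q\circ L=0$, by density.

If $\hat k'$ does not map this kernel onto $\mathbf R^\kappa$, take $\nu=0$ and a nonzero $\mu$ annihilating the image. This gives (11), and one of the signs of $\mu$ gives (12).

Otherwise, the analytic solutions $e$ of
$$Le=-\tfrac12(\hat K'',\hat H'')(d,d),\qquad\hat k'e=-\tfrac12\hat k''(d,d)\tag{13}$$
form a nonempty affine space. For each such $e$, solve (2) with the parameters of $\varepsilon d+\varepsilon^2e$. The formal implicit function theorem restores $k=0$ by a correction $O(\varepsilon^3)$, and $k$ is nondegenerate along the resulting formal arc. Theorem 1 gives arcs satisfying $k=0$ and, uniformly on $T$,
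$$g(s,w_\varepsilon)=\alpha+\varepsilon\beta+\varepsilon^2c_e+o(\varepsilon^2),\qquad c_e=\hat g'e+\tfrac12\hat g''(d,d).$$

By optimality, the left side is nonnegative at some point $s_\varepsilon\in T$. Every limit point $s$ of these points belongs to $\Sigma$. The quantity $(\alpha+\varepsilon\beta)/\varepsilon^2$ is at most $-\beta^2/4\alpha$ on $\{\alpha<0<\beta\}$, and it is nonpositive elsewhere. Hence $c_e(s)\ge\sigma(s)$.

The affine set of the functions $c_e$ therefore misses the nonempty open convex set $\{c\in C(\Sigma):c<\sigma\}$. Separation gives a nonzero measure $\nu\ge0$ with
$$\int c_e\,d\nu\ge\int\sigma\,d\nu$$
for all $e$ in (13). In particular, $\int\hat g'\,d\nu$ vanishes on the analytic part of $\ker L\cap\ker\hat k'$. This provides $\mu$, and then $q$, satisfying (11). Substituting (13) into (11) turns the last inequality into (12). □

## 6. APPLICATION TO ABNORMAL SOLUTIONS OF THE LAGRANGE PROBLEM

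Consider the problem $(\mathscr L)$:

Minimize $\int_a^bf(t,w)\,dt$ over the arcs of (1) with $x(a)$ and $x(b)$ fixed.

Here $f$ is analytic. Put $\mathscr H=\lambda_0f+p\cdot K+\psi\cdot H$. Let $\Lambda$ be the vector space of triples $\lambda=(\lambda_0,p,\psi)$, with $\lambda_0\in\mathbf R$ and $p,\psi$ analytic, such that
$$-p'=\hat{\mathscr H}_x^T,\qquad\hat{\mathscr H}_u=0.$$
Let $\mathscr N$ be the space of smooth $e$, compactly supported in $]a,b[$, with $Le=0$ and $\int\hat f_we\,dt=0$. The second variation is
$$Q_\lambda(e)=\int_a^b\hat{\mathscr H}''(e,e)\,dt.$$
Its *Morse index* is the supremum of the dimensions of subspaces of $\mathscr N$ on which it is negative definite.

**Theorem 5.** *Let the analytic arc $\hat w$ be a local solution of $(\mathscr L)$ satisfying* (R). *Then $c=\dim\Lambda$ satisfies $1\le c\le n+1$, and there is a nonzero $\lambda\in\Lambda$ with $\lambda_0\ge0$ whose second variation has Morse index at most $c-1$.*

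*Remarks.* 1. If $c=1$, the second variation of this multiplier is nonnegative on $\mathscr N$, even when $\lambda_0=0$.

2. Variations with disjoint supports are orthogonal for $Q_\lambda$. Hence all but at most $c-1$ times have a neighbourhood such that $Q_\lambda(e)\ge0$ for every $e\in\mathscr N$ supported in it.

3. The proof uses the following result [1, §20.2]. Let $Q$ be a quadratic map from a finite dimensional space into $\mathbf R^c$. If $\lambda\cdot Q$ has at least $c$ negative squares for each $\lambda\ne0$, then $Q$ has a zero at which its derivative is onto. By compactness of the unit sphere of multipliers, the restriction to finite dimensional domains can be dropped.

*Proof of Theorem 5.* Adjoin the state $x_0$ with $x_0'=f$, and let $e_0$ be its coordinate vector. Condition (R) persists: the new terms are multiples of $p_0$ and of its derivatives, and $p_0'$ is a component of the new adjoint operator.

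Make the reduction of Section 2. The data remain independent of $x_0$. The space $\Lambda$ becomes the space of solutions of $\hat K_w^Tp+(p',0)=0$, so $c\le n+1$. The space $\mathscr N$ becomes the compactly supported kernel of $L$.

Suppose that every nonzero $\lambda$ with $\lambda_0\ge0$ has index at least $c$. This includes the case $c=0$.

*Step 1: the augmented system satisfies* (A). Regard the second variations as one bilinear map $Q:\mathscr N\times\mathscr N\to\Lambda^*$. Choose $h$ such that $Q(h,\cdot)$ has maximal rank.

Suppose that $\lambda\ne0$, with $\lambda_0\ge0$, annihilates its image. Then $Q_\lambda(e)=0$ on $\ker Q(h,\cdot)$, since otherwise adding a small multiple of $e$ to $h$ would increase the rank. This kernel has codimension less than $c$, contrary to our supposition. So $Q(h,\cdot)$ is onto.

Solve (2) with $y=\varepsilon h_u$ and $\xi(a)=0$. The coefficients of this formal arc vanish near $a$, and the first is $h$. A nonzero formal adjoint solution could be normalized to have constant term $\lambda\ne0$. Its equation of order $\varepsilon$, paired with $e\in\mathscr N$, would give $Q_\lambda(h,e)=0$. This is impossible, so (A) holds.

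*Step 2: a formal arc with smaller cost.* Let $r\ge1$ be at least the order of $S$. Let $\mathscr Y$ be the space of analytic $y$ vanishing to order $2r$ at $a$ and $b$. For $\xi(a)=0$, write the formal endpoint map as
$$\xi(b)=\Phi(y)=\Phi_1y+\Phi_2(y,y)+\cdots.$$
The annihilator of $\Phi_1\mathscr Y$ is $\{p(b):p\in\Lambda\}$. Let $\pi$ be the quotient map by $\Phi_1\mathscr Y$.

For $p\in\Lambda$, equation (2) gives $(p\cdot\xi)'=p\cdot K_2(t,w)$. Thus $2p(b)\cdot\Phi_2$ is the second variation evaluated on the linear term of $w$. The controls of elements of $\mathscr N$ are $C^\infty$-limits of elements of $\mathscr Y\cap\ker\Phi_1$. Therefore Remark 3 applies to
$$(y,s)\mapsto\pi\Phi_2(y,y)+|s|^2\pi e_0,\qquad y\in\mathscr Y\cap\ker\Phi_1,\quad s\in\mathbf R^c.$$
The variable $s$ supplies the negative squares when $\lambda_0<0$. Let $(y_0,s)$ be a zero with surjective derivative. If $c=0$, take $(y_0,s)=0$.

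Consider the equation
$$\Phi(\varepsilon y_0+\varepsilon^2y_1)=-(|s|^2\varepsilon^2+\theta\varepsilon^3)e_0,\tag{14}$$
where $\theta=1$ if $s=0$, and $\theta$ is an additional unknown otherwise. Divide its projection onto $\Phi_1\mathscr Y$ by $\varepsilon^2$, and divide its image under $\pi$ by $\varepsilon^3$. At $\varepsilon=0$ we obtain an affine system with left side
$$\big(\Phi_1y_1,\ 2\pi\Phi_2(y_0,y_1)+\theta\pi e_0\big).$$
This is surjective in the unknowns. Hence (14) has a formal solution. Along it, $\xi_0(b)$ has a negative leading coefficient, while the other $n$ components of $\xi(b)$ vanish and have a derivative of rank $n$.

*Step 3: an exact arc with smaller cost.* Let $\tilde k$ consist of these $n$ components, of $\xi(a)$, and of the derivatives of $y$ of order less than $2r$ at $a$ and $b$. Lemma 4 gives a formal solution with $\tilde k=0$, $\Xi\ne0$, and the same leading term of $\xi_0(b)$.

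If $\xi=0$ at an endpoint and $y$ vanishes there to order $2r$, then $w$ vanishes there to order $r$. This follows from (2) by induction on the power of $\varepsilon$. Indeed, the next coefficients of $K_2$, $H_2$, and hence $v$, vanish to order $2r$, and $S$ loses at most $r$ orders.

Apply this at $a$. Apply it also at $b$, after subtracting the constant $\xi_0(b)e_0$ from $v$ and $w$. We get $w(a)=0$ and $w(b)=\xi_0(b)e_0$. Theorem 3, with $k$ expressing the fixed endpoint conditions and $x_0(a)=0$, gives admissible arcs converging to $\hat w$ with smaller cost. This contradiction completes the proof. □

**Corollary.** *Let the analytic arc $\hat w$ be a local solution of $(\mathscr L)$, and suppose only that $\dim\Lambda<\infty$. Then, after removing finitely many points from $]a,b[$, the conclusion of Theorem 5 holds on each remaining open interval, with $\Lambda$ and $\mathscr N$ formed on that interval.*

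*Proof.* Consider the $\mathbb F_0[D]$-module with generators $p,\psi$ and relations $L^*(p,\psi)=0$. A free quotient would give solutions depending on an arbitrary function. After clearing poles, these would make $\Lambda$ infinite dimensional. So the module is finite dimensional.

Let $U_0$ be the span of $p$, and let $U$ be the span of $p,\psi$. The relations involve $D$ only as a map $U_0\to U$. If $U\ne U_0$, we could adjoin free derivatives of a complement of $U_0$ and obtain an infinite dimensional quotient. Hence $U=U_0$, which is (R) with meromorphic coefficients.

Remove the poles, and apply Theorem 5 on an increasing sequence of compact subintervals of a remaining interval. By (R) and analyticity, their multiplier spaces coincide. The normalized multipliers satisfying the conclusion form a decreasing sequence of nonempty compact sets. Any element of the intersection is as required. □

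The examples use an exponentially small obstruction of Melnikov type.

**Lemma 8.** *For nonzero real $\mu,\eta$, the equation $z+i\mu\sin t\cdot z'=\eta\cos t$ has no absolutely continuous solution on $[0,\pi]$.*

*Proof.* With $s=\log\tan(t/2)$, the equation becomes $z+i\mu z_s=-\eta\tanh s$. Since $z$ has finite limits at $\pm\infty$, so does $z_s$, and the latter limits must be zero. Differentiate the equation, multiply by $e^{-is/\mu}$, and integrate. This gives
$$0=\int_{\mathbf R}\frac{e^{-is/\mu}}{\cosh^2s}\,ds=\frac{\pi/\mu}{\sinh(\pi/2\mu)},$$
which is false. □

*Examples.* In the first two examples we consider the zero arc of
$$z'=u_1,\quad y'=u_2,\quad\zeta'=\varphi(y,u_2),\quad z+i\zeta u_1\sin t-\zeta\cos t=0,$$
where $z,u_1$ are complex and the other variables are real. Condition (R) holds, although $\hat H_u=0$.

1. Let $I=[0,\pi]$ and $\varphi=0$. There is a formal arc with $\zeta=\varepsilon$, but Lemma 8 forces $\zeta=0$ on every exact arc. Thus the zero arc minimizes $\zeta(\pi)$ with free endpoints. Equation (11) fails on the linearized solution $\zeta=1$, $z=\cos t$. So (A) cannot be omitted from Theorems 1 and 4.

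   If instead $\varphi=y^j$, for any $j\ge1$, then (A) holds. To see this, take $y=\varepsilon y_1$ with a nonzero compactly supported $y_1$. Theorem 1 then produces exact arcs with $\zeta=\varepsilon+O(\varepsilon^M)$ for every $M$.

2. Let $I=[0,b]$ and $\varphi=y^2-u_2^2$. Minimize $\int y\,dt$ with all states zero at both ends. The space $\Lambda$ is spanned by the abnormal multiplier $p_\zeta=1$, for which $Q=2\int(y^2-y'^2)\,dt$. So the first-order conditions hold for every $b$, and so does (12), with a sign depending on the direction.

   For $b<\pi$, Wirtinger's inequality shows that the zero arc is the only admissible one. For $b>2\pi$, the form $Q$ is indefinite on $\mathscr N$, and Theorem 5 proves that the zero arc is not a local solution.

3. Analyticity of the system cannot be replaced by smoothness. Choose a smooth $\phi$, supported in $]2/3,5/2[$ and equal to one on $[1,2]$. On $[0,1]$ take $z'=u_1$, $y'=u_2$, and
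$$H=z+\sum_{j\ge1}2^{-j^2}\phi(4^jy)\big(iu_1\sin(8^jt)-\cos(8^jt)\big).$$
   This is a $C^\infty$ function, and (R) and (A) hold at the zero arc.

   Suppose that $y(0)=0$ and that $y$ becomes positive. Since $y$ is Lipschitz, for large $j$ it stays in $[4^{-j},2\cdot4^{-j}]$ throughout an interval longer than $2\pi8^{-j}$. This contradicts Lemma 8. Hence the zero arc minimizes $-\int y\,dt$ with fixed endpoints, although $\Lambda=\{0\}$.
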